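\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toDist}{\overset{\mathrm{d}}{\to}}

\begin{document}

\title{A Short Proof of the Limit Theorem for\\ Trimmed Inverse Probability Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inverse Probability Weighting (IPW) estimators can have infinite variance when the probability weights come close to zero. Ma and Wang showed that the trimmed estimator has a Gaussian, a stable, or an intermediate infinitely divisible limit, according to the tail of the weights and the size of the threshold. We give a short, self-contained proof. After a change of measure, the rescaled inverse weight and the outcome converge jointly to an explicit independent pair. All the infinite-variance regimes, and their normalizing constants, are read off from this one limit. No tail expansion for the summands, Potter bound, stable limit theorem or triangular-array criterion is needed. The proof also shows that the original normalization can fail in one boundary case, tail index two with heavy trimming, and it supplies the correct one.
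\end{abstract}

\section{Introduction}

Inverse Probability Weighting (IPW) recovers a population mean by dividing each observed outcome by its probability of being observed. A few small denominators can dominate the resulting average, so they are often discarded. With an outcome $Y$, a binary indicator $D$, covariates $X$ and a known probability weight $e(X)=\Prob[D=1|X]$, the estimator with trimming threshold $b_n\geq0$ is
\[
\hat\theta_{n,b_n}=\frac1n\sum_{i=1}^n\frac{D_iY_i}{e(X_i)}\Ind_{e(X_i)\geq b_n}.
\]
Its target is $\theta_0=\E[DY/e(X)]$, and its bias is $\mathsf{B}_{n,b_n}=\E[\hat\theta_{n,b_n}]-\theta_0$. Theorem 1 of \citet{MW}, on which their inference procedure rests, identifies normalizing factors $a_{n,b_n}\to\infty$ and a distribution $\mathcal{L}$ such that
\begin{equation}\label{eq:main}
\frac{n}{a_{n,b_n}}\Big(\hat\theta_{n,b_n}-\theta_0-\mathsf{B}_{n,b_n}\Big)\toDist\mathcal{L}.
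\end{equation}

In this paper we derive that theorem from one observation. Reweight the distribution of $e(X)$ in proportion to $1/\max\{e(X),x\}$, and draw the outcome from its conditional distribution given the weight and $D=1$. If $\E[1/e(X)]=\infty$, then $x/e(X)$ and the outcome converge jointly as $x\downarrow0$, and they are independent in the limit. Up to a known factor and a negligible error, the characteristic exponent of the statistic in \eqref{eq:main} is an expectation under the reweighted distribution. It remains only to pass to the limit in that expectation.

This removes three kinds of work. First, the reweighted distribution has total mass one, so very small and very large summands need no separate estimates. In particular, we never compute the tails of $DY/e(X)$. Second, the trimming regimes need no separate limit theorems, since they differ only in the choice of $x$. Third, the boundary between Gaussian and stable behavior needs no separate theory: it is the case in which $x/e(X)$ tends to zero. We rely only on basic facts about weak convergence and, when the variance is finite, on the ordinary central limit theorem.

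One clause of the original statement has to be amended. At tail index $\gamma_0=2$, it asserts that the untrimmed normalization gives a standard Gaussian limit for every $b_n\to0$. Remark \ref{rem:counter} gives a counterexample. We determine exactly when the assertion holds, and give a normalization that is always valid. All other cases are proved as originally stated.

The closest earlier work is that of \citet{MW}. They first obtain both tails of $DY/e(X)$ (their Lemma 1), and express the limit through a canonical measure as in \citet[Chapter XVII]{Feller}. Their proofs are in a separate supplement that we have not seen, so our comparison and our correction refer to the main text of the arXiv version of May 2019. \citet{CS} found the same three regimes for heavy-tailed vectors truncated by their own norm. They use the stable limit theorem for soft truncation, Karamata's theorem and Lindeberg's condition for hard truncation, and a general theorem on infinitely divisible limits in between. For IPW, \citet{KT} study slower-than-$\sqrt n$ rates, while \citet{KN} and \citet{HK} obtain stable limits without trimming. \citet{Dorn} proves Gaussian limits for thresholded doubly robust estimators by a Berry--Esseen bound, and notes that logarithmic terms can arise at $\gamma_0=2$. \citet{Pour} obtains stable limits in a related weighting problem by checking the classical triangular-array conditions.

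Several of our ingredients are old. Weighting a distribution by $z^2$, or by a bounded version of it, to put Gaussian and non-Gaussian limits on the same footing is the idea behind the canonical measures in \citet{GK} and \citet{Feller}. Our variation is to reweight the denominator instead of the summand, with a weight that yields a probability distribution at every scale. Lemma \ref{lem:K} is a case of Karamata's theorem \citep[Section VIII.9]{Feller}, and we include a version of its standard proof. Moments of order $\gamma_0$ of the outcome appear for the same reason as in the lemma of \citet{Breiman}. For a direct treatment of stable laws by characteristic functions, see \citet{PP}.

Section \ref{sec:results} gives the assumptions and the theorem. Section \ref{sec:tilt} introduces the change of measure, and Section \ref{sec:conclusion} is a brief summary. Complete proofs are in the Appendix.

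\section{Large-Sample Properties}\label{sec:results}

The observations are independent copies of $(Y,D,X)$. Let $G$ be the distribution function of $e(X)$, and let $F_u$ be the distribution of $Y$ given $e(X)=u$ and $D=1$. Put
\[
Z=\frac{DY}{e(X)},\qquad Z_b=Z\,\Ind_{e(X)\geq b}.
\]
We write $u\vee x=\max\{u,x\}$, and $f\sim g$ when $f/g\to1$.

\subsection{Tail Behavior}

The two assumptions are those of \citet{MW}.

\begin{assumption}[Regular Variation]\label{as:1}
There is $\gamma_0>1$ such that $G(xv)/G(x)\to v^{\gamma_0-1}$ as $x\downarrow0$, for each $v>0$.
\end{assumption}

\begin{assumption}[Outcome Distribution]\label{as:2}
(i) $\sup_u\int|y|^{(\gamma_0\vee2)+\varepsilon}F_u(\dd y)<\infty$ for some $\varepsilon>0$. (ii) As $u\downarrow0$, $F_u$ converges weakly to a probability distribution $F$.
\end{assumption}

Assumption \ref{as:1} entails $G(x)>0$ for $x>0$, and $G(0)=0$. Define
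\[
\alpha_+(z)=\int|y|^{\gamma_0}\Ind_{y>z}\,F(\dd y),\qquad
\alpha_-(z)=\int|y|^{\gamma_0}\Ind_{y<z}\,F(\dd y),\qquad
\alpha=\alpha_+(0)+\alpha_-(0).
\]
Ma and Wang define $\alpha_\pm$ as limits of the same integrals under $F_u$. By Assumption \ref{as:2}, the definitions agree at $z=0$ and at every $z$ that is not an atom of $F$, so they give the same limit distribution below.

Because $\Prob[D=1|e(X)]=e(X)$, any function $g$ with $g(0)=0$ satisfies
\begin{equation}\label{eq:cond}
\E[g(Z_b)]=\iint u\,g(y/u)\,\Ind_{u\geq b}\,F_u(\dd y)\,G(\dd u),
\end{equation}
provided $g\geq0$ or $g(Z_b)$ is integrable. Hence $\E|Z|<\infty$, and $\E[Z^2]<\infty$ if $\E[1/e(X)]<\infty$. We measure all scales by the mean of the capped inverse weight,
\[
K(x)=\E\Big[\frac1{e(X)\vee x}\Big]=\int_x^\infty\frac{G(u)}{u^2}\,\dd u,
\]
where the equality is Fubini's theorem. The first expression shows that $K(x)$ increases to $K(0)=\E[1/e(X)]$ as $x\downarrow0$, and that $xK(x)$ is nondecreasing in $x$.

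\begin{lem}[Growth of $K$]\label{lem:K}
Under Assumption \ref{as:1}, $K(0)$ is finite if $\gamma_0>2$ and infinite if $\gamma_0<2$. Whenever $K(0)=\infty$,
\[
\frac{K(2x)}{K(x)}\to2^{\gamma_0-2}\qquad\text{and}\qquad\frac{G(x)}{xK(x)}\to2-\gamma_0\qquad\text{as }x\downarrow0.
\]
\end{lem}

\subsection{Asymptotic Distribution}

\begin{thm}[Ma and Wang, with the Boundary Case Corrected]\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $\alpha>0$. Let $b_n\to0$, and let $a_n\to\infty$ satisfy
\begin{equation}\label{eq:an}
\frac n{a_n^2}\,\E\big[(Z-\theta_0)^2\Ind_{|Z|\leq a_n}\big]\to1.
\end{equation}

\noindent(i) Suppose $\gamma_0\geq2$, and put $r_n=K(b_n\vee a_n^{-1})/K(a_n^{-1})\in(0,1]$. Then \eqref{eq:main} holds with $a_{n,b_n}=a_n\sqrt{r_n}$ and $\mathcal{L}=\mathcal{N}(0,1)$. The same conclusion holds with $a_{n,b_n}=a_n$ if and only if $r_n\to1$. This is the case if $\gamma_0>2$, if $\E[1/e(X)]<\infty$, or if $a_nb_n$ is bounded.

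\smallskip
\noindent(ii.1) Suppose $\gamma_0<2$ and $a_nb_n\to t\in[0,\infty)$. Then \eqref{eq:main} holds with $a_{n,b_n}=a_n$, and $\mathcal{L}$ is the infinitely divisible distribution whose characteristic function is
\begin{align*}
\psi(\zeta)&=\exp\Big\{\int_{\mathbb{R}}\frac{\exp(\ii\zeta z)-1-\ii\zeta z}{z^2}\,M_t(\dd z)\Big\},\\
M_t(\dd z)&=\frac{2-\gamma_0}{\alpha}\,|z|^{1-\gamma_0}\Big(\alpha_+(tz)\Ind_{z\geq0}+\alpha_-(tz)\Ind_{z<0}\Big)\dd z.
\end{align*}

\noindent(ii.2) Suppose $\gamma_0<2$ and $a_nb_n\to\infty$. Then \eqref{eq:main} holds with $a_{n,b_n}=\sqrt{n\Var[Z_{b_n}]}$ and $\mathcal{L}=\mathcal{N}(0,1)$.
\end{thm}

The original part (i) takes $a_{n,b_n}=a_n$ without qualification. Theorem \ref{thm:main} therefore contains the original statement in every case where that statement is true. The two can differ only if $\gamma_0=2$, $\E[1/e(X)]=\infty$ and $a_nb_n$ is unbounded. The next remark shows, without using the theorem, that they do differ.

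\begin{remark}[Uniform Probability Weights]\label{rem:counter}
Let $e(X)$ be uniform on $(0,1)$ and let $Y=1$. Both assumptions hold, with $\gamma_0=2$ and $\alpha=1$. By \eqref{eq:cond}, $\E[Z^2\Ind_{|Z|\leq a}]=\log a$ for $a>1$, so $a_n^2=\frac12n\log n$ satisfies \eqref{eq:an}. Take $b_n=n^{-1/4}$. Then $\E[Z_{b_n}^2]=\frac14\log n$, and with $a_{n,b_n}=a_n$ the statistic in \eqref{eq:main} has second moment at most $1/2$. By Fatou's lemma it cannot converge to $\mathcal{N}(0,1)$. Here $K(x)=1+\log(1/x)$ for $x\leq1$, so $r_n\to1/2$, and the limit is $\mathcal{N}(0,1/2)$.\qquad$\parallel$
\end{remark}

\section{Change of Measure}\label{sec:tilt}

For $x>0$, let $(U_x,Y_x)$ have the probability distribution
\[
\frac{F_u(\dd y)\,G(\dd u)}{(u\vee x)\,K(x)},\qquad\text{and put}\qquad W_x=\frac{x}{U_x}.
\]
Take $g(z)=z^2q(z/c)$ in \eqref{eq:cond}, and note that $(u\vee x)/u=1\vee(x/u)$. For $b\geq0$ and $c,x>0$, this gives
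\begin{equation}\label{eq:tilt}
\frac{\E[Z_b^2\,q(Z_b/c)]}{K(x)}
=\E\Big[(1\vee W_x)\,Y_x^2\;q\Big(\frac{W_xY_x}{cx}\Big)\Ind_{bW_x\leq x}\Big]
\end{equation}
whenever the left side exists. The pair $(W_x,Y_x)$ does not depend on $b$, $c$ or $q$, so one limit serves all choices of them.

\begin{lem}[Limit of the Reweighted Pair]\label{lem:pair}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $K(0)=\infty$. Then $(W_x,Y_x)\toDist(W_0,Y_0)$ as $x\downarrow0$, where $W_0$ and $Y_0$ are independent and $Y_0$ has distribution $F$. If $\gamma_0=2$, then $W_0=0$. If $\gamma_0<2$, then $W_0$ has density
\[
(2-\gamma_0)(\gamma_0-1)\,\frac{w^{1-\gamma_0}}{1\vee w},\qquad w>0.
\]
In both cases $W_0$ has no positive atom, and $\Prob[W_0\leq1]=\gamma_0-1$.
\end{lem}

The proof of Theorem \ref{thm:main} uses \eqref{eq:tilt} with $x=1/a_n$ under light or moderate trimming, and with $x=b_n$ under heavy trimming. The limit is Gaussian when the argument of $q$ tends to zero. This happens at $\gamma_0=2$ because $W_0=0$, and under heavy trimming because $cx\to\infty$. Otherwise the argument converges to $W_0Y_0$, and a change of variables produces $M_t$.

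\section{Conclusion}\label{sec:conclusion}

When the variance is infinite, the limits of the trimmed IPW estimator all follow from the identity \eqref{eq:tilt} and the convergence of one pair of random variables. The same calculation gives the normalizing factors, including the correction needed at $\gamma_0=2$. We have not revisited the further results of \citet{MW} on estimated weights, bias correction and subsampling.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:K}}

By Assumption \ref{as:1}, the monotonicity of $G$ and bounded convergence, as $x\downarrow0$,
\begin{equation}\label{eq:incr}
K(x)-K(2x)=\frac{G(x)}x\int_1^2\frac{G(xv)}{G(x)}\,\frac{\dd v}{v^2}\sim\frac{G(x)}x\int_1^2v^{\gamma_0-3}\,\dd v.
\end{equation}
Hence the ratio of successive terms in $K(0)-K(1)=\sum_{j\geq1}[K(2^{-j})-K(2^{1-j})]$ tends to $2^{2-\gamma_0}$. The ratio test gives the first claim. If $K(0)=\infty$, then
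\[
K(2x)=\int_x^\infty\frac{G(2u)}{2G(u)}\cdot\frac{G(u)}{u^2}\,\dd u\sim2^{\gamma_0-2}K(x),
\]
because the first factor tends to $2^{\gamma_0-2}$ as $u\downarrow0$, and each fixed range $u\geq\delta>0$ contributes $O(1)=o(K(x))$. Now divide \eqref{eq:incr} by $K(x)$ and use $1-2^{\gamma_0-2}=(2-\gamma_0)\int_1^2v^{\gamma_0-3}\dd v$. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

For $\gamma_0<2$, the stated density has mass $\gamma_0-1$ on $(0,1]$ and $2-\gamma_0$ on $(1,\infty)$, so it is a probability density. Fix $w>0$. The functions $G_x(v)=G(xv)/G(x)$ converge pointwise to $v^{\gamma_0-1}$, so the finite measures they define on $[0,1/w]$ converge weakly. By Lemma \ref{lem:K},
\[
\Prob[W_x\geq w]=\frac{G(x)}{xK(x)}\int_{[0,1/w]}\frac{G_x(\dd v)}{1\vee v}
\to(2-\gamma_0)\int_0^{1/w}\frac{(\gamma_0-1)v^{\gamma_0-2}}{1\vee v}\,\dd v=\Prob[W_0\geq w].
\]
The last equality is the substitution $v\mapsto1/v$ if $\gamma_0<2$, and reads $0=0$ if $\gamma_0=2$. Thus $W_x\toDist W_0$.

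Next, $\Prob[U_x>\delta]\leq1/(\delta K(x))\to0$ for each $\delta>0$. By Assumption \ref{as:2}(ii), the bounded random variable $\E[\exp(\ii\eta Y_x)|U_x]$ therefore tends in probability to the constant $\E[\exp(\ii\eta Y_0)]$. Since $W_x$ is a function of $U_x$, for all real $\xi$ and $\eta$,
\[
\E[\exp(\ii\xi W_x+\ii\eta Y_x)]\to\E[\exp(\ii\xi W_0)]\;\E[\exp(\ii\eta Y_0)].
\]
This is the asserted joint convergence. \qed

\subsection{Proof of Theorem \ref{thm:main}}

In Steps 1--3 we assume $K(0)=\infty$. By Lemma \ref{lem:K}, this forces $\gamma_0\leq2$ and covers every case with $\gamma_0<2$. For $\gamma_0=2$, let $M_t$ be the unit mass at zero. In either case $M_0([-1,1])=1$.

By Assumption \ref{as:2}(i), the variables $Y_x^2$ are uniformly integrable. So we may pass to the limit in \eqref{eq:tilt} whenever the integrand converges in distribution and is bounded by a constant multiple of $1+Y_x^2$.

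\paragraph{Step 1. The characteristic function.}
Fix $\zeta\in\mathbb{R}$, and put
\[
\phi(z)=\frac{\exp(\ii\zeta z)-1-\ii\zeta z}{z^2},\qquad\phi(0)=-\frac{\zeta^2}2.
\]
This function is continuous, and $|\phi(z)|\leq\min\{\zeta^2/2,\,2|\zeta|/|z|\}$. Let $c_n>0$ satisfy $c_n^2/n\to\infty$. With $a_{n,b_n}=c_n$, the statistic in \eqref{eq:main} has characteristic function
\[
\Big[\exp(-\ii m_n)\Big(1+\ii m_n+\frac{\Lambda_n}n\Big)\Big]^n,\qquad
m_n=\frac{\zeta\,\E[Z_{b_n}]}{c_n},\qquad
\Lambda_n=\frac n{c_n^2}\,\E\big[Z_{b_n}^2\phi(Z_{b_n}/c_n)\big].
\]
Since $|\E[Z_{b_n}]|\leq\E|Z|$, we have $m_n^2=o(1/n)$. If $\Lambda_n\to\Lambda$, the bracket is thus $1+\Lambda/n+o(1/n)$, and the characteristic function tends to $\exp(\Lambda)$.

\paragraph{Step 2. Light and moderate trimming: $a_nb_n\to t<\infty$.}
Let $q$ be $\phi$ or $\Ind_{[-1,1]}$, and use \eqref{eq:tilt} with $b=b_n$, $c=a_n$ and $x=1/a_n$. The integrand is
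\[
(1\vee W_x)\,Y_x^2\,q(W_xY_x)\,\Ind_{a_nb_nW_x\leq1}.
\]
As $|q(z)|\leq C/(1\vee|z|)$ for some $C$, its modulus is at most $CY_x^2$ if $W_x\leq1$, and at most $C|Y_x|$ if $W_x>1$. It converges in distribution by Lemma \ref{lem:pair} and the continuous mapping theorem, applied to $(W_x,Y_x,a_nb_n)$, because the events $|W_0Y_0|=1$ and $tW_0=1$ have probability zero. Hence
\begin{equation}\label{eq:limit}
\frac{\E[Z_{b_n}^2\,q(Z_{b_n}/a_n)]}{K(1/a_n)}
\to\E\big[(1\vee W_0)Y_0^2\,q(W_0Y_0)\Ind_{tW_0<1}\big]
=(\gamma_0-1)\,\alpha\int q\,\dd M_t.
\end{equation}
For $\gamma_0=2$, both sides of the equality are $q(0)\E[Y_0^2]$. For $\gamma_0<2$, the expectation is
\[
(2-\gamma_0)(\gamma_0-1)\int\!\!\int_0^\infty y^2\,q(wy)\,w^{1-\gamma_0}\,\Ind_{tw<1}\,\dd w\,F(\dd y).
\]
For $y\neq0$, the substitution $z=wy$ turns $y^2w^{1-\gamma_0}\dd w$ into $|y|^{\gamma_0}|z|^{1-\gamma_0}\dd z$, on the region $\{z>0,\,y>tz\}\cup\{z<0,\,y<tz\}$. Integrating over $y$ first gives the equality in \eqref{eq:limit}.

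Apply \eqref{eq:limit} first with $q=\Ind_{[-1,1]}$ and the threshold identically zero. It gives $\E[Z^2\Ind_{|Z|\leq a_n}]\sim(\gamma_0-1)\alpha K(1/a_n)\to\infty$. Replacing $Z^2$ by $(Z-\theta_0)^2$ changes the left side by $O(1)$, since $\E|Z|<\infty$. So \eqref{eq:an} yields
\begin{equation}\label{eq:scale}
a_n^2/n\sim(\gamma_0-1)\,\alpha\,K(1/a_n)\to\infty.
\end{equation}
This relation does not involve $b_n$, so it holds in every trimming regime.

Now apply \eqref{eq:limit} with $q=\phi$ and the given $b_n$. By \eqref{eq:scale}, $\Lambda_n\to\int\phi\,\dd M_t$ for $c_n=a_n$, and by Step 1 the characteristic functions converge to $\psi$. The function $\psi$ is continuous by dominated convergence, because $\int(1\vee|z|)^{-1}M_t(\dd z)<\infty$. L\'evy's continuity theorem gives \eqref{eq:main}. Using the power $\lfloor n/k\rfloor$ instead of $n$ in Step 1 shows that $\exp(k^{-1}\int\phi\,\dd M_t)$ is a characteristic function for each $k\geq1$, so the limit is infinitely divisible. This proves (ii.1).

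\paragraph{Step 3. Heavy trimming: $a_nb_n\to\infty$.}
Let $c_n^2=n\Var[Z_{b_n}]$, and use \eqref{eq:tilt} with $b=x=b_n$, which is positive for large $n$. The integrand becomes
\[
Y_x^2\;q\Big(\frac{W_xY_x}{c\,b_n}\Big)\Ind_{W_x\leq1}.
\]
With $q=1$, Lemma \ref{lem:pair} gives $\E[Z_{b_n}^2]/K(b_n)\to(\gamma_0-1)\E[Y_0^2]$, which is positive because $\alpha>0$. Since $\E[Z_{b_n}]$ is bounded,
\begin{equation}\label{eq:var}
c_n^2/n\sim(\gamma_0-1)\,\E[Y_0^2]\,K(b_n)\to\infty.
\end{equation}
Dividing \eqref{eq:var} by \eqref{eq:scale}, we obtain
\[
(c_nb_n)^2\sim\frac{\E[Y_0^2]}{\alpha}\cdot a_nb_n\cdot\frac{b_nK(b_n)}{a_n^{-1}K(a_n^{-1})}\to\infty,
\]
because $xK(x)$ is nondecreasing and so the last fraction is eventually at least one. With $q=\phi$ and $c=c_n$, the integrand therefore converges in distribution to $\phi(0)Y_0^2\Ind_{W_0\leq1}$, and it is bounded by $\zeta^2Y_x^2/2$. Its expectation tends to $\phi(0)(\gamma_0-1)\E[Y_0^2]$, so $\Lambda_n\to\phi(0)=-\zeta^2/2$ by \eqref{eq:var}. By Step 1 the limit is $\mathcal{N}(0,1)$. This proves (ii.2).

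\paragraph{Step 4. Part (i).}
Suppose first that $K(0)<\infty$, as it is when $\gamma_0>2$. Then $r_n\to1$ and $\E[Z^2]<\infty$. Condition \eqref{eq:an} forces $\Var[Z]>0$ and $a_n^2\sim n\Var[Z]$. Trimming changes the centered sum, divided by $\sqrt n$, by a term of mean zero and variance at most $\E[Z^2\Ind_{e(X)<b_n}]\to0$. The ordinary central limit theorem gives the limit $\mathcal{N}(0,1)$.

Suppose next that $K(0)=\infty$, so that $\gamma_0=2$. If $a_nb_n\leq2^k$ for some fixed integer $k\geq0$, then $1\geq r_n\geq K(2^k/a_n)/K(1/a_n)\to1$ by Lemma \ref{lem:K}. Steps 1--3 apply equally along subsequences, so to prove \eqref{eq:main} we may assume that $a_nb_n\to t\in[0,\infty]$. If $t<\infty$, then $r_n\to1$, and Step 2 gives the limit $\mathcal{N}(0,1)$ because $\int\phi\,\dd M_t=-\zeta^2/2$. If $t=\infty$, Step 3 gives the same limit with the normalization $c_n$. Here $\alpha=\E[Y_0^2]$, so \eqref{eq:scale} and \eqref{eq:var} show that $c_n\sim a_n\sqrt{r_n}$.

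Finally, the statistic normalized by $a_n$ is $\sqrt{r_n}$ times the statistic normalized by $a_n\sqrt{r_n}$. It therefore converges to $\mathcal{N}(0,r)$ along any subsequence on which $r_n\to r\in[0,1]$. Hence it converges to $\mathcal{N}(0,1)$ if and only if $r_n\to1$. \qed

\end{document}
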